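# Dimension-Free Coverage Bounds for the Parametric Bootstrap of a Normal Mean

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Van der Laan and Bryan (2001) proposed to assess the sampling variability of a gene list by simulating from a fitted normal distribution, although the fitted covariance matrix is singular when the number of genes $p$ exceeds the number of arrays $n$. Their consistency theory assumes $n/\log p\to\infty$. We show that, for independent and identically distributed normal arrays, bootstrap confidence regions for the mean need no condition on $p$ or on the covariance. The error may be measured in any seminorm fixed in advance, such as the maximum over genes. At each confidence level above one half, coverage falls short of the nominal level by at most $C/n$, where $C$ depends only on the level. At levels of 95% and above we find the optimal correction. The smallest factor by which the bootstrap radius must be multiplied to reach nominal coverage in every dimension, for every covariance and every seminorm, is Student's ratio $t/z$ up to $O(n^{-1-\delta})$, for some $\delta>0$. In this sense a single gene is the least favourable case to second order. The results hold even where the bootstrap distribution is inconsistent. They rest on a new differential inequality for Gaussian measures of symmetric convex sets.

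*Some key words:* Coverage probability, Gaussian measure, gene expression, parametric bootstrap, simultaneous inference.

## 1. INTRODUCTION

### 1.1. *Context*

A gene expression study may record thousands of genes on a few dozen arrays. Van der Laan and Bryan (2001) define the genes of interest by applying a rule to the population mean and covariance $(\mu,\Sigma)$. They estimate this target subset by applying the rule to the sample statistics $(\hat\mu,\hat\Sigma)$, and judge its reliability by resampling from $N(\hat\mu,\hat\Sigma)$. One of their summaries is an upper quantile of $\max_j|\hat\mu_j-\mu_j|$. In their leukemia analysis this quantile is computed for $p=5925$ genes from a covariance matrix of rank at most 26.

Their consistency theorems concern limits in which the subset is recovered without error, and their distributional limits use a weighted Hilbert norm. This leaves open whether the reported quantile is an honest bound on the error, and how much protection is lost as genes are added.

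Later work has mostly approached this question by approximating the distribution of the maximum, following Chernozhukov et al. (2013). Recent results allow non-normal data and singular covariance matrices (Chernozhukov et al., 2026; Lopes and Masini, 2026). Their error bounds are of order $n^{-1/2}$ times logarithmic factors that grow with $p$. Koike (2024) obtains coverage errors of order $n^{-1}$ times a power of $\log(pn)$, under conditions on the eigenvalues of $\Sigma$. Any argument through consistency must restrict $p$, because the bootstrap distribution of the maximum is inconsistent for large $p$ even with normal data (section 4).

The closest dimension-free results are those of Arlot et al. (2010), for normal or bounded symmetric data. They make resampled thresholds valid by adding remainder terms and spending part of the error level. Zinovev (2026) shows that the uncorrected sign-flip threshold can fail in finite samples and constructs a valid one. For one variable, widening a bootstrap interval by means of Student's distribution is a familiar device (Hesterberg, 2015).

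### 1.2. *Overview of the results*

Let $z$ and $t$ be the $1-\alpha/2$ quantiles of the standard normal distribution and of Student's distribution with $n-1$ degrees of freedom. For one normal gene, the parametric bootstrap gives the interval that uses $z$ in place of $t$. It undercovers by an amount of order $1/n$, and multiplication of its radius by $t/z$ makes it exact.

For normal data and any fixed seminorm, we prove that additional genes do essentially no harm.

- For $\alpha<1/2$, undercoverage is $O(1/n)$, uniformly in $p$, $\Sigma$ and the seminorm (Theorem 3.1).
- For $\alpha\le0.05$, the same factor $t/z$ reduces it to $O(n^{-1-\delta})$. For all sufficiently large $n$, a further widening of that order removes it altogether (Theorem 3.2).

To our knowledge, these are the first dimension-free second-order coverage bounds for this bootstrap in arbitrary norms.

The mechanism is as follows. Averaged over the data, a bootstrap error is distributed as a true error multiplied by an independent factor $\{\chi^2_{n-1}/(n-1)\}^{1/2}$. In high dimensions this factor can dominate the variability of the norm, which causes inconsistency. However, Ehrhard's inequality shows that it then moves upper quantiles upwards. Undercoverage is possible only when this gain is very small, and we show that a small gain forces enough regularity for a uniform expansion to order $1/n$. A geometric inequality, Lemma 3.1, bounds the coefficient in that expansion. It is an equality for a single gene.

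### 1.3. *The role of normality*

For fixed $p$, the validity of the bootstrap for the mean does not depend on normality, as van der Laan and Bryan observe. Validity uniformly in $p$ does depend on it: section 4 gives bounded symmetric data for which coverage tends to zero. We therefore assume normality throughout. We do not treat errors in $\hat\Sigma$, or norms whose weights are estimated from the same data.

### 1.4. *Organization of the paper*

Section 2 defines the confidence region and relates it to subset rules. Section 3 states and proves the theorems. Section 4 shows which restrictions are necessary, and section 5 discusses what remains open.

## 2. THE BOOTSTRAP REGION AND THE ESTIMATED SUBSET

### 2.1. *The bootstrap region*

Let $Y_1,\dots,Y_n$ be independent $N_p(\mu,\Sigma)$ vectors, where $\Sigma$ may be singular. Put $m=n-1$, and let $\hat\Sigma$ be the sample covariance with divisor $m$. Fix a seminorm $\|\cdot\|$ on $\mathbb R^p$.

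Let $\tilde\mu$ be the mean of $n$ draws from $N_p(\hat\mu,\hat\Sigma)$. Write $\hat q$ for the conditional $1-\alpha$ quantile of $\sqrt n\|\tilde\mu-\hat\mu\|$, and $q$ for the $1-\alpha$ quantile of $\sqrt n\|\hat\mu-\mu\|$. We ignore Monte Carlo error. For $\lambda>0$, define
$$
\mathcal C(\lambda)=\{\nu:\sqrt n\|\nu-\hat\mu\|\le\lambda\hat q\},\qquad \pi_n(\lambda)=P\{\mu\in\mathcal C(\lambda)\}.
$$
The unmodified bootstrap has $\lambda=1$. The smallest universally valid factor is
$$
\lambda_n(\alpha)=\inf\{\lambda:\ \pi_n(\lambda)\ge1-\alpha\ \text{ for all } p,\ \mu,\ \Sigma \text{ and } \|\cdot\|\}.
$$

Adding a small ridge to $\hat\Sigma$, as van der Laan and Bryan do, can only increase $\hat q$, by Anderson's inequality. The coverage bounds below therefore apply to that version too.

### 2.2. *Statements about the target subset*

Let $S(\cdot)$ be any subset rule based on the mean, with target $\mathcal S=S(\mu)$ and estimate $\hat S=S(\hat\mu)$. Let $S^-$ and $S^+$ be the intersection and the union of the sets $S(\nu)$ over $\nu\in\mathcal C(\lambda)$. With probability at least $\pi_n(\lambda)$, simultaneously for all rules,
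$$
S^-\subseteq\mathcal S\subseteq S^+,\qquad 
\frac{|\mathcal S\cap\hat S|}{|\mathcal S|}\ge\frac{|S^-|}{|S^+|},\qquad 
\frac{|\mathcal S\cap\hat S|}{|\hat S|}\ge\frac{|S^-|}{|\hat S|},
$$
whenever the denominators are positive. These are lower confidence bounds for sensitivity and positive predictive value.

Norms other than the maximum are useful here. Suppose the rule selects genes with $|\mu_j|>C_\mu$, and a selected gene is an extremely false positive if $|\mu_j|<D_\mu<C_\mu$. Let $\|x\|$ be the average of the $k$ largest $|x_j|$. If $\mu\in\mathcal C(\lambda)$ and $\lambda\hat q/\sqrt n\le C_\mu-D_\mu$, then $\hat S$ contains fewer than $k$ extremely false positives.

## 3. ASYMPTOTIC THEORY

All three theorems concern the normal model of section 2.1.

**THEOREM 3.1 (COVERAGE IN EVERY DIMENSION).** *Let $0<\alpha<1/2$. There are constants $C$ and $n_0$, depending only on $\alpha$, such that for $n\ge n_0$ and every $p$, $\mu$, $\Sigma$ and seminorm,*
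$$
\pi_n(1)\ge1-\alpha-C/n,\qquad \pi_n(1+C/n)\ge1-\alpha .
$$
*If $q>0$, then also $P\{|\log(\hat q/q)|>C(\log n/n)^{1/2}\}\le C/n$.*

**THEOREM 3.2 (STUDENT'S FACTOR IS OPTIMAL TO SECOND ORDER).** *Let $0<\alpha\le0.05$. There are constants $\delta>0$, $C$ and $n_0$, depending only on $\alpha$, such that for $n\ge n_0$ and every $p$, $\mu$, $\Sigma$ and seminorm,*
$$
\pi_n(t/z)\ge1-\alpha-Cn^{-1-\delta},\qquad \pi_n(t/z+Cn^{-1-\delta})\ge1-\alpha .
$$
*Consequently $t/z\le\lambda_n(\alpha)\le t/z+Cn^{-1-\delta}$, and*
$$
\lambda_n(\alpha)=1+\frac{1+z^2}{4n}+O(n^{-1-\delta}).
$$

The constants in these theorems are not explicit. The following cruder bound, for a slightly different bootstrap, applies at every sample size.

**THEOREM 3.3 (A BOUND FOR EVERY $n$).** *Divide each bootstrap error by an independent $(\chi^2_m/m)^{1/2}$ variable, and let $\hat q^\circ$ be the resulting $1-\alpha$ quantile. For every $n\ge2$, $p$, $\mu$, $\Sigma$ and seminorm, $P(\sqrt n\|\hat\mu-\mu\|>\hat q^\circ)\le2\alpha$.*

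### 3.1. *Notation and three known inequalities*

Put $\beta=1-\alpha$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $\gamma$ be standard Gaussian measure on $\mathbb R^p$. For symmetric matrices, $\langle A,B\rangle=\operatorname{tr}AB$ and $|B|^2=\langle B,B\rangle$.

The positive constants $c,C,\delta$ depend only on $\alpha$ and may change from line to line. We take $m$ large in terms of $\alpha$. The notation $\tilde O$ hides such constants and a fixed power of $\log m$. No constant depends on $p$.

Let $K=\{x:\|\Sigma^{1/2}x\|\le1\}$. If $K=\mathbb R^p$, the coverage is one, so we exclude this case. Define
$$
F(u)=\gamma(e^uK),\qquad A(u)=\int_{e^uK}(I-xx^T)\,d\gamma(x).
$$
The function $F$ increases strictly from 0 to 1. For a symmetric matrix $B$, a change of variables gives
$$
G_B(u,s):=\gamma(e^{uI+sB}K)=\int_{e^uK}\exp\{s\operatorname{tr}B-\tfrac12x^T(e^{2sB}-I)x\}\,d\gamma(x). \tag{1}
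$$
These functions are smooth, $\partial_sG_B(u,0)=\langle A(u),B\rangle$, and $F'=\operatorname{tr}A$.

We use three theorems on symmetric convex sets.

**(E)** The function $r\mapsto\Phi^{-1}\{\gamma(rK)\}$ is concave on $(0,\infty)$ (Ehrhard, 1983).

**(B)** The function $D\mapsto\log\gamma(e^DK)$ is concave on diagonal matrices (Cordero-Erausquin et al., 2004). After a rotation, this shows that $\log G_B(u,s)$ is jointly concave in $(u,s)$.

**(S)** If $\gamma(K)=2\Phi(y)-1$, then $\gamma(rK)\ge2\Phi(ry)-1$ for $r\ge1$ (Latała and Oleszkiewicz, 1999). In particular,
$$
F(u)=2\Phi(y)-1\quad\Longrightarrow\quad F'(u)\ge a(y):=2y\varphi(y). \tag{2}
$$

We may write $\hat\Sigma=\Sigma^{1/2}(I+V)\Sigma^{1/2}$, where $V=X^TX/m-I$ and $X$ is an $m\times p$ standard normal matrix independent of $\hat\mu$. Let $R^2\sim\chi^2_m/m$, and let $\theta$ be uniform on the unit sphere of $\mathbb R^m$, all independent. Put $L=\log R$ and
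$$
\hat F(u)=P(RX^T\theta\in e^uK\mid X),\qquad \bar F(u)=E\hat F(u)=EF(u-L),\qquad \bar A(u)=EA(u-L).
$$
Almost surely $\hat F$ is continuous and strictly increasing. Thus $\hat u=\log\hat q$ solves $\hat F(\hat u)=\beta$, and
$$
\pi_n(\lambda)=EF(\hat u+\log\lambda).
$$

The density of $L$ is proportional to $\exp(my-me^{2y}/2)$. We use the following standard facts about chi-squared variables:
$$
EL=-\frac1{2m}+O(m^{-2}),\qquad EL^2=\frac1{2m}+O(m^{-2}),\qquad E\langle B,V\rangle\langle B',V\rangle=\frac2m\langle B,B'\rangle, \tag{3}
$$
$$
P(|L|>y)+P(|\langle B,V\rangle|>y|B|)\le4\exp\{-cm\min(y,y^2)\}. \tag{4}
$$
Also, the distribution function of $\sqrt{2m}(1/R-1)$ is within $Cm^{-1/2}$ of $\Phi$, both uniformly and in $L^1$.

### 3.2. *The geometric inequality*

**LEMMA 3.1.** *The matrix $A(u)$ is positive semidefinite. Let $\mathbf e$ be a unit vector and write $F(u)=2\Phi(y)-1$.*

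*(i) If $y\ge1.95$, then*
$$
F''(u)-2\mathbf e^TA'(u)\mathbf e\le(y^2-1)F'(u).
$$

*(ii) If $F(u)$ lies in a compact subinterval of $(1/2,1)$, then the left side is at most $C_0-2F'(u)$, where $C_0$ depends only on that interval.*

Equality holds in (i) when $K$ is a slab with normal $\mathbf e$.

*Proof.* Take $B=\mathbf e\mathbf e^T$, and write
$$
G=F(u),\qquad v=F'(u),\qquad b=\mathbf e^TA(u)\mathbf e,\qquad k=-\partial_s^2G_B(u,0).
$$
Let $\psi(x)$ be the probability that a standard normal vector lies outside $e^uK$, given that its $\mathbf e$-coordinate equals $x$. By Prékopa's theorem, $1-\psi$ is even and log-concave. Hence $\psi(x)=P(W<|x|)$ almost everywhere, for some random variable $W\in[0,\infty]$.

Differentiate (1), and note that $x^2-1$ and $x^4-4x^2+1$ have Gaussian mean zero. This gives
$$
1-G=E\{2\Phi(-W)\},\qquad b=\int(x^2-1)\psi\varphi=Ea(W),\qquad k=\int(x^4-4x^2+1)\psi\varphi=E\{a(W)(W^2-1)\}.
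$$
Thus $b\ge0$, which proves the first assertion. Also $b\le a(y)$, because among sets of probability $1-G$ the integral of $x^2-1$ is largest on $\{|x|>y\}$.

Apply (B) in the direction $(1,-s)$ to obtain
$$
F''-2s\,\mathbf e^TA'\mathbf e-s^2k\le(v-sb)^2/G .
$$
For $s\ge1$, this can be rearranged as
$$
F''-2\mathbf e^TA'\mathbf e\le\Big(1-\frac1s\Big)F''+sk+\frac{(v-sb)^2}{sG}. \tag{5}
$$
Put $\zeta=\Phi^{-1}(G)$ and $\sigma=\zeta/\varphi(\zeta)$. Then (E) gives
$$
F''\le v-\sigma v^2. \tag{6}
$$

For (ii), choose $s\ge2$ with $1/(sG)\le\sigma/4$. The right side of (5) is then at most $v-\sigma v^2/4+s(k+b^2/G)$. Since $k$ and $b$ are bounded by absolute constants, this is at most $C_0-2v$.

For (i), write $a=a(y)$. The usual bounds on Mills' ratio give
$$
a\ge y^2(1-G)\ge y^2\frac{\zeta\varphi(\zeta)}{1+\zeta^2}.
$$
Since $\zeta>1$, we have $\sigma a\ge1$. By (2), $v\ge a$, so (6) gives $F''\le0$. Taking $s=v/a$ in (5) now yields
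$$
F''-2\mathbf e^TA'\mathbf e\le\frac va\Big\{k+\frac{(a-b)^2}{G}\Big\}\le\frac va\{k+h(a-b)\},\qquad h=\frac aG .
$$
It remains to prove
$$
k-hb\le a(y^2-1-h). \tag{7}
$$

Put $Q(x)=x^4-4x^2+1-h(x^2-1)$ and
$$
J(w)=\int_{|x|>w}\{Q(x)-Q(y)\}\varphi(x)\,dx=a(w)(w^2-1-h)-2Q(y)\Phi(-w).
$$
Inequality (7) says that $EJ(W)\le J(y)$. We show that $J$ is maximized at $y$.

The number $h$ decreases in $y\ge1$ and is less than $1/4$ at $y=1.95$. In particular $4+h-y^2<y^2$. The factorization
$$
Q(x)-Q(y)=(x^2-y^2)(x^2+y^2-4-h)
$$
shows that $J$ decreases on a possibly empty initial interval, then increases up to $y$, and then decreases. Finally,
$$
J(y)-J(0)=a(y^2-1-h)+GQ(y)=G\,(y^4-4y^2+1-h^2)>0,
$$
because $y^4-4y^2+1>0.24$ for $y\ge1.95$. This proves (7). $\square$

### 3.3. *Fluctuations of the bootstrap quantile*

The next lemma uses the standard Hermite expansion and the level-two inequality; see O'Donnell (2014, chapters 9 and 11).

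**LEMMA 3.2.** *We have*
$$
\hat F(u)=\bar F(u)-\tfrac12\langle\bar A(u),V\rangle+N(u),\qquad EN(u)=0 .
$$
*If $-\infty\le u<u'$ and $d=\bar F(u')-\bar F(u)$, then*
$$
E\{N(u')-N(u)\}^2\le3d/m^2,\qquad |\bar A(u')-\bar A(u)|\le Cd\log(e/d).
$$
*The last bound also holds with $A,F$ in place of $\bar A,\bar F$.*

*Proof.* Expand the indicator of a Borel set $D$ as $\sum_jf_j$, where $f_j$ is its Hermite component of degree $j$. Then $f_0=\gamma(D)$ and $f_2(x)=-\frac12\langle A_D,xx^T-I\rangle$, where $A_D=\int_D(I-xx^T)\,d\gamma$.

Average $f_j(X^T\theta)$ over $\theta$. Odd degrees vanish, and degree two gives $-\frac12\langle A_D,V\rangle$. For unit vectors $\theta,\theta'$, the vectors $X^T\theta$ and $X^T\theta'$ are standard normal with cross-covariance $(\theta^T\theta')I$. The remaining degrees therefore have total mean square
$$
\sum_{j\ge4,\ j\text{ even}}E(\theta^T\theta')^j\int f_j^2\,d\gamma\le\frac{3\gamma(D)}{m^2},
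$$
where $\theta'$ is an independent copy of $\theta$.

For $|B|=1$, the variable $x^TBx-\operatorname{tr}B$ has exponential tails with absolute constants. Hence $|A_D|\le C\gamma(D)\log\{e/\gamma(D)\}$. Apply these facts to $D=R^{-1}(e^{u'}K\setminus e^uK)$ and average over $R$, using Jensen's inequality. $\square$

Define $u(x)$ by $\bar F\{u(x)\}=\beta+x$, and set
$$
\hat x=\bar F(\hat u)-\beta,\qquad \xi=\tfrac12\langle\bar A\{u(0)\},V\rangle,\qquad M(x)=\bar A\{u(x)\}-\bar A\{u(0)\}.
$$
The increasing function
$$
x\mapsto\hat F\{u(x)\}-\beta=x-\xi-\tfrac12\langle M(x),V\rangle+N\{u(x)\} \tag{8}
$$
vanishes at $\hat x$. Evaluate it at $\pm y$, and use (4) and Chebyshev's inequality. This gives
$$
P(|\hat x|\ge y)\le Ce^{-cmy^2}+C(my)^{-2},\qquad0<y<\alpha. \tag{9}
$$

Let $\mathcal G$ be the set of multiples of $m^{-2}$ in $[-2m^{-2/5},2m^{-2/5}]$. Let $x^-\le\hat x\le x^+$ be the multiples of $m^{-2}$ nearest to $\hat x$.

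**LEMMA 3.3.** *There is an event $\Omega\subseteq\{|\hat x|\le m^{-2/5}\}$, with $P(\Omega^c)=O(m^{-6/5})$, such that*
$$
\|x^+1_\Omega-\xi\|_{L^2}=O(m^{-4/5}), \tag{10}
$$
$$
E(\hat x1_\Omega)\ge\tfrac12E\{\langle M(x^+),V\rangle1_\Omega\}-O(m^{-11/10})\ge-\tilde O(1/m). \tag{11}
$$

*Proof.* Lemma 3.2 gives $|M(x)|\le C|x|\log m$ on $\mathcal G$. Let $\Omega$ be the event that $|\hat x|\le m^{-2/5}$ and
$$
|\langle M(x),V\rangle|\le C|x|(\log m)^{3/2}m^{-1/2}\quad\text{for all }x\in\mathcal G .
$$
The bound on $P(\Omega^c)$ follows from (9), (4) and a union bound.

Put $N^*=\max_{x\in\mathcal G}|N\{u(x)\}-N\{u(0)\}|$, and split each increment into dyadic intervals. At each of the $O(\log m)$ scales, the squared increments have total expectation at most $Cm^{-12/5}$, by Lemma 3.2. Hence $\|N^*\|_{L^2}=\tilde O(m^{-6/5})$.

The function (8) is nonpositive at $x^-$ and nonnegative at $x^+$. On $\Omega$ it follows that
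$$
|\hat x-\xi|\le\tilde O(m^{-1/2})|\hat x|+|N\{u(0)\}|+N^*+2m^{-2}.
$$
Since $\|\xi\|_{L^4}=O(m^{-1/2})$, we obtain $\|(\hat x-\xi)1_\Omega\|_{L^2}=\tilde O(1/m)$ and $\|\xi1_{\Omega^c}\|_{L^2}=O(m^{-4/5})$. This proves (10).

The inequality at $x^+$ also gives, on $\Omega$,
$$
\hat x\ge\xi-N\{u(0)\}+\tfrac12\langle M(x^+),V\rangle-N^*-m^{-2}.
$$
The variable $\xi-N\{u(0)\}$ has mean zero and $L^2$ norm $O(m^{-1/2})$. Its integral over $\Omega$ is therefore $O(m^{-11/10})$. This proves the first inequality in (11). The second follows from (10) and the definition of $\Omega$. $\square$

We will bound coverage through the decomposition
$$
\pi_n(\lambda)\ge\beta+E(\hat x1_\Omega)+E[\{F(\hat u+\log\lambda)-\bar F(\hat u)\}1_\Omega]-O(m^{-6/5}). \tag{12}
$$

### 3.4. *The gain from random dilation*

Put $g=F-\bar F$. For a given $u$, let
$$
\zeta=\Phi^{-1}\{F(u)\},\qquad w=F'(u)/\varphi(\zeta),\qquad T_u(y)=\Phi\{\zeta+w(e^y-1)\}.
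$$
A concave function lies below its tangent, so (E) gives $F(u+y)\le T_u(y)$. For all real $y$,
$$
|T_u(y)-F(u)|\le C(1+w)|y|,\qquad |T_u(y)-F(u)-yF'(u)|\le C(1+w)^2y^2. \tag{13}
$$
These follow from Taylor's theorem for $|y|\le1$, and from $0\le T_u\le1$ otherwise.

**LEMMA 3.4.** *Let $\epsilon=\frac12\min(\alpha,\frac12-\alpha)$, and suppose $|\bar F(u)-\beta|\le m^{-2/5}$. Then either $g(u)\ge\epsilon/2$, or $|F(u)-\beta|\le\epsilon$ and*
$$
g(u)\ge c\min(1,w^2/m)+E\{T_u(-L)-F(u-L)\}-C/m. \tag{14}
$$
*In both cases $g(u)\ge-C/m$.*

*Proof.* First let $u$ be any point with $|F(u)-\beta|\le\epsilon$. Then $\zeta$ lies in a compact subset of $(0,\infty)$. Put $s=\min(1,w/\sqrt m)$. The two normal approximations to $1/R-1$ give
$$
ET_u(-L)\le\Phi\Big(\frac{\zeta}{\sqrt{1+w^2/(2m)}}\Big)+\frac{Cs}{\sqrt m}\le F(u)-cs^2+\frac{Cs}{\sqrt m}.
$$
This proves (14) at such points.

Now impose the hypothesis on $\bar F(u)$. If $F(u)>\beta+\epsilon$, then $g(u)\ge\epsilon/2$. If $F(u)<\beta-\epsilon$, apply (14) at the point where $F=\beta-\epsilon$. Monotonicity gives $\bar F(u)\le\beta-\epsilon+C/m$, contrary to the hypothesis. $\square$

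Lemmas 3.3 and 3.4 already give $\pi_n(1)\ge\beta-\tilde O(1/m)$. To remove the logarithms and find the constant, we need local linearity of $F$ and $A$.

### 3.5. *Undercoverage forces regularity*

Multiplying the seminorm by a positive constant translates $u$ and leaves coverage unchanged. We use this freedom to choose the origin.

**LEMMA 3.5.** *Suppose $\pi_n(1)<\beta$. Put $\omega=(\eta\log m/m)^{1/2}$, where $\eta>0$ is a sufficiently small absolute constant. The origin can be chosen so that $|F(0)-\beta|\le Cm^{-1/2}$, and $v=F'(0)$ satisfies $c\le v=\tilde O(1)$. Moreover, there is a symmetric matrix $A_1$ with $|A_1|=\tilde O(1)$ such that, for $|u|\le3\omega$,*
$$
F(u)=F(0)+vu+O(m^{-0.9}),\qquad \bar F(u)=F(0)+vu+O(m^{-0.9}),\qquad F'(u)=v+O(m^{-0.4}), \tag{15}
$$
$$
|A(u)-A(0)-uA_1|=O(m^{-0.57}). \tag{16}
$$
*For $|u|\le\omega$,*
$$
|\bar A(u)-A(0)-uA_1|=O(m^{-1/2-\delta}). \tag{17}
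$$

*Proof. Choice of origin.* By (11) and (12), $E\{g(\hat u)1_\Omega\}\le\tilde O(1/m)$. On $\Omega$ we have $g(\hat u)\ge-C/m$. By (9), the event $\Omega\cap\{|\hat x|\le Cm^{-1/2}\}$ has probability at least $1/2$. Hence there is a nonrandom point, which we take as the origin, with
$$
|\bar F(0)-\beta|\le Cm^{-1/2},\qquad |g(0)|=\tilde O(1/m).
$$
Let $\zeta,w$ refer to this point, and put $D(y)=T_0(y)-F(y)\in[0,1]$. Lemma 3.4 gives $w=\tilde O(1)$ and $ED(-L)=\tilde O(1/m)$. The lower bound on $v$ is (2).

*Proof of (15).* The likelihood ratio of $L-u$ with respect to $L$ is $\exp\{mu-\frac m2R^2(e^{2u}-1)\}$. For small $|u|$, its twentieth moment is
$$
e^{20mu}\{1+20(e^{2u}-1)\}^{-m/2}\le e^{Cmu^2}.
$$
If $\eta$ is small enough, Hölder's inequality gives
$$
ED(u-L)\le\{ED(-L)\}^{19/20}e^{Cmu^2}=O(m^{-0.9}),\qquad|u|\le4\omega. \tag{18}
$$
Together with (13), this proves the assertion about $\bar F$.

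By (E), the function
$$
\Delta(r)=\zeta+w(r-1)-\Phi^{-1}\{F(\log r)\}
$$
is convex and nonnegative, and $\Delta(1)=0$. With probability at least $c$, the point $u-L$ lies beyond $u$, as seen from the origin, and within $m^{-1/2}$ of $u$. On that event $D(u-L)\ge c\min\{1,\Delta(e^u)\}$, because $w\omega\to0$.

Thus (18) implies $\Delta(e^u)=O(m^{-0.9})$ for $|u|\le4\omega$. Convexity then gives $|\Delta'(e^u)|=O(m^{-0.4})$ for $|u|\le3\omega$. The assertions about $F$ and $F'$ follow.

*Proof of (16).* Fix a symmetric $B$ with $|B|=1$ and eigenvalues $b_i$. For small complex $s$, the integrand in (1) has squared $L^2(\gamma)$ norm
$$
\prod_ie^{2b_i\operatorname{Re}s}\,(2\operatorname{Re}e^{2sb_i}-1)^{-1/2}\le\exp\Big(C|s|^2\sum_ib_i^2\Big).
$$
The bound holds because the linear terms cancel in the logarithm.

Hence $G_B(u,\cdot)$ is analytic and bounded on a disc of absolute radius. On a smaller such disc, $\operatorname{Re}G_B(u,s)\ge1/4$ for $|u|\le3\omega$. For $u,u'$ in this range, the Cauchy–Schwarz inequality gives
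$$
|G_B(u,s)-G_B(u',s)|\le C|F(u)-F(u')|^{1/2}=\tilde O(m^{-1/4}).
$$

Write $u=(1-\tau)(-3\omega)+\tau(3\omega)$, and put
$$
H(s)=\log G_B(u,s)-(1-\tau)\log G_B(-3\omega,s)-\tau\log G_B(3\omega,s).
$$
By (B), $H(s)\ge0$ for real $s$. By (15), $H(0)=O(m^{-0.9})$. By Cauchy's estimate, $|H''(s)|=\tilde O(m^{-1/4})$ on a fixed neighbourhood of zero. Taylor's formula at $s=\pm m^{-0.325}$, combined with nonnegativity, yields
$$
|H'(0)|=\tilde O(m^{-0.575}).
$$

Now $\partial_s\log G_B(u,0)=\langle A(u)/F(u),B\rangle$, and $B$ was arbitrary. Therefore $A/F$ is within $\tilde O(m^{-0.575})$ of its chord on $[-3\omega,3\omega]$. By Lemma 3.2 and (15), the slope of this chord has norm $\tilde O(1)$. Multiplying by $F$ and using (15) proves (16).

*Proof of (17).* On $\{|L|\le\omega\}$, apply (16) at $u-L$. On $\{|L|>\omega\}$, Lemma 3.2 and (13) give
$$
|A(u-L)-A(0)-(u-L)A_1|\le\tilde O(1)\{D(u-L)+|L|\}.
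$$
By (18) and (4), the integral of this bound over $\{|L|>\omega\}$ is $O(m^{-1/2-\delta})$. Finally, $|A_1EL|=\tilde O(1/m)$. $\square$

### 3.6. *Proofs of the theorems*

*Proof of Theorems 3.1 and 3.2.* If $\pi_n(1)\ge\beta$, all the coverage inequalities hold by monotonicity in $\lambda$. Assume therefore that Lemma 3.5 applies. Put
$$
B_0=A(0)/v,\qquad \Lambda=\langle B_0,A_1\rangle .
$$
The matrix $B_0$ is positive semidefinite with trace one. We estimate the two expectations in (12), for $\lambda=e^{\kappa/m}$ with $0\le\kappa\le C$.

*The first expectation.* By (15), there is $c_1>0$ such that $|x|\le c_1\omega$ implies $|u(x)|\le\omega$. Write $M(x)=xA_1/v+E_x$. By (15) and (17), $|E_x|=O(m^{-1/2-\delta})$ when $|x|\le c_1\omega$. Everywhere on $\mathcal G$ we have $|E_x|=\tilde O(|x|)$.

By (4), the maximum of $|\langle E_x,V\rangle|/|E_x|$ over $x\in\mathcal G$ with $E_x\ne0$ has $L^3$ norm $\tilde O(m^{-1/2})$. By (10), $\|x^+1_\Omega\|_{L^2}=O(m^{-1/2})$. By (9), $P(|x^+|>c_1\omega)=O(m^{-\delta})$. Hölder's inequality with exponents $3,2,6$ therefore gives
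$$
E|\langle E_{x^+},V\rangle1_\Omega|=O(m^{-1-\delta}).
$$

In the remaining term of (11), replace $x^+1_\Omega$ by $\xi$, using (10). Since $|\bar A\{u(0)\}-A(0)|=\tilde O(m^{-1/2})$, formula (3) gives
$$
E(\hat x1_\Omega)\ge\frac{E\{\xi\langle A_1,V\rangle\}}{2v}-O(m^{-1-\delta})=\frac{\Lambda}{2m}-O(m^{-1-\delta}). \tag{19}
$$

*The second expectation.* The matrix $B_0$ is a convex combination of matrices $\mathbf e\mathbf e^T$. Lemma 3.1 and (15) imply
$$
F''(u)-2\langle B_0,A'(u)\rangle\le\Theta+O(m^{-0.4}),\qquad|u|\le3\omega,
$$
where we may take
$$
\Theta=C_0-2v\quad\text{if }\alpha<\tfrac12,\qquad\qquad\Theta=(z^2-1)v\quad\text{if }\alpha\le0.05 .
$$
For the second choice we use $z>1.959$. The value of $y$ in Lemma 3.1 is $z+\tilde O(m^{-1/2})$ throughout the interval, and so exceeds $1.95$.

Put $\Gamma=\Theta+2\Lambda$, so that $|\Gamma|=\tilde O(1)$. Integrating once and using (16) gives
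$$
F'(u')-F'(u)\le\Gamma(u'-u)+O(m^{-0.57}),\qquad -3\omega\le u<u'\le3\omega .
$$
A second integration shows that, for $|u|,|y|\le\omega$,
$$
F(u-y)\le F(u)-yF'(u)+\tfrac12\Gamma y^2+O(m^{-0.57})|y|.
$$
For $|y|>\omega$, the tangent bound and (13) give $F(u-y)\le F(u)-yF'(u)+\tilde O(y^2)$.

Set $y=L$ and take expectations. By (4), $E(L^21_{|L|>\omega})=O(m^{-1-\delta})$. Thus (3) and (15) yield
$$
F(u+\kappa/m)-\bar F(u)\ge\frac1m\Big(\kappa v-\frac v2-\frac\Gamma4\Big)-O(m^{-1-\delta}),\qquad|u|\le\omega. \tag{20}
$$
The event $\Omega\cap\{|\hat u|\le\omega\}$ has probability $1-O(m^{-\delta})$. On the rest of $\Omega$, the left side of (20) at $\hat u$ is at least $-C/m$, by Lemma 3.4.

*Conclusion.* Substitute (19) and (20) into (12). The terms in $\Lambda$ cancel, leaving
$$
\pi_n(e^{\kappa/m})\ge\beta+\frac1m\Big(\kappa v-\frac v2-\frac\Theta4\Big)-Cm^{-1-\delta}. \tag{21}
$$

With $\Theta=C_0-2v$, the bracket equals $\kappa v-C_0/4$. Since $v\ge c$, taking $\kappa=0$ and then taking $\kappa$ to be a large constant proves both coverage bounds of Theorem 3.1.

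With $\Theta=(z^2-1)v$, the bracket equals $v\{\kappa-(1+z^2)/4\}$. The classical expansion of Student's quantile is
$$
m\log(t/z)=\frac{1+z^2}4+O(1/m).
$$
Taking this value of $\kappa$ proves the first inequality of Theorem 3.2. Increasing $\kappa$ by a sufficiently large multiple of $m^{-\delta}$ proves the second. For one gene, $\pi_n(\lambda)=P(|t_m|\le\lambda z)$, where $t_m$ has Student's distribution. Hence $\lambda_n(\alpha)\ge t/z$.

It remains to prove the bound on the radius, for which Lemma 3.5 is not needed. Put $s=C(\log m/m)^{1/2}$ with $C$ large. By (2) and (4),
$$
\bar F(\log q+2s)\ge F(\log q+s)-P(|L|>s)\ge\beta+cs .
$$
Similarly $\bar F(\log q-2s)\le\beta-cs$. Now (9) gives $P(|\hat u-\log q|>2s)\le C/m$. $\square$

*Proof of Theorem 3.3.* We compare with an exact rotation test (Langsrud, 2005). Arlot et al. (2010) use a related comparison for sign changes.

Write $\sqrt n(\hat\mu-\mu)=\Sigma^{1/2}Z$, with $Z$ standard normal and independent of $X$. Let $X_+$ be the $n\times p$ matrix with first row $Z^T$ and remaining rows $X$. Put $f(x)=\|\Sigma^{1/2}X_+^Tx\|$, so that $f(\mathbf e_1)=\sqrt n\|\hat\mu-\mu\|$.

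For $\vartheta$ uniform on the unit sphere of $\mathbb R^n$, let
$$
U=P\{f(\vartheta)\ge f(\mathbf e_1)\mid X_+\}.
$$
Rotational invariance of $X_+$ gives $P(U\le y)\le y$.

Let $\vartheta^\circ=(\vartheta-\vartheta_1\mathbf e_1)/(1-\vartheta_1)$. Its direction is uniform in $\mathbf e_1^\perp$. Its squared length $(1+\vartheta_1)/(1-\vartheta_1)$ is independent of that direction, and is distributed as a ratio of two independent $\chi^2_m$ variables. Hence $\hat q^\circ$ is the conditional $1-\alpha$ quantile of $f(\vartheta^\circ)$.

When $\vartheta_1>0$, the identity $\vartheta=\vartheta_1\mathbf e_1+(1-\vartheta_1)\vartheta^\circ$ is a convex combination. In that case $f(\vartheta)\ge f(\mathbf e_1)$ implies $f(\vartheta^\circ)\ge f(\mathbf e_1)$. Since $f$ is even,
$$
P\{f(\vartheta^\circ)\ge f(\mathbf e_1)\mid X_+\}\ge U/2 .
$$
Therefore $f(\mathbf e_1)>\hat q^\circ$ implies $U\le2\alpha$. $\square$

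## 4. EXAMPLES

The following examples all use the maximum norm.

*The order $1/n$ is attained.* For $p=1$,
$$
\pi_n(1)=1-\alpha-\frac{(z^3+z)\varphi(z)}{2m}+O(m^{-2}).
$$
At $\alpha=0.05$, the factor $t/z$ equals 1.154, 1.049 and 1.021 for $n=10$, 27 and 60.

*The bootstrap need not be consistent.* Take $\Sigma=I$, fix $n$, and let $p\to\infty$. After division by $(2\log p)^{1/2}$, the true maximum error tends to one in probability, while the bootstrap distribution tends to the law of $R$. Thus $\pi_n(1)\to1$ whenever $\alpha<P(\chi^2_m>m)$. There is consequently no matching upper bound on coverage. By Theorem 3.1, the radius is nevertheless within a factor $1+O_P\{(\log n/n)^{1/2}\}$ of the ideal radius.

*The condition $\alpha<1/2$ is necessary.* The median of $\chi^2_m$ is less than $m$. In the same example, $\pi_n(1)\to0$ for every $\alpha\ge1/2$.

*Normality cannot be replaced by boundedness and symmetry.* Let all entries of the data be independent random signs, and let $p\to\infty$. With probability tending to one, every sign pattern occurs among the genes. The scaled true error is then $\sqrt n$. The scaled bootstrap error is distributed as $m^{-1/2}\sum_i|Z_i-\bar Z|$, with $Z_1,\dots,Z_n$ independent standard normal. This equals $(2n/\pi)^{1/2}\{1+o_P(1)\}$. For each sufficiently large $n$, coverage therefore tends to zero, with or without Student's factor.

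## 5. DISCUSSION

In the normal model, the number of genes affects the width of a bootstrap region for the mean, but it does not threaten its coverage. A condition such as $n/\log p\to\infty$ makes the maximum error small. The bootstrap gives an honest bound on that error without such a condition.

The proofs use only a normal estimation error and an independent Wishart estimate of its covariance. They therefore apply to any single contrast in a multivariate normal linear model, with $m$ equal to the residual degrees of freedom. Examples are the difference between two tumour classes with a common covariance, and the slopes of all genes on one prespecified cluster centre.

The coverage bounds of Theorems 3.1 and 3.2 also hold for $p=\infty$, with the supremum norm of an almost surely bounded Gaussian sequence. Indeed, the radius for the first $p$ coordinates is at most the full radius. Coverage for infinitely many $p$ thus implies full coverage, and Fatou's lemma applies.

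Several questions remain open. We have not proved that $\lambda_n(\alpha)=t/z$ exactly, although we conjecture this at the usual levels. Since $n_0$ and $\delta$ are not explicit, only Theorem 3.3 gives a numerical guarantee at a given small sample size. The restriction $\alpha\le0.05$ enters only through Lemma 3.1(i) and may be stronger than necessary. Finally, rules that use the whole covariance matrix, such as clustering with estimated centres, are outside the present theory.

## REFERENCES

- S. Arlot, G. Blanchard and E. Roquain. Some nonasymptotic results on resampling in high dimension, I: Confidence regions. *Ann. Statist.*, 38:51–82, 2010.
- V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.*, 41:2786–2819, 2013.
- V. Chernozhukov, D. Chetverikov, K. Kato and Y. Koike. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, 2026.
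- D. Cordero-Erausquin, M. Fradelizi and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.*, 214:410–427, 2004.
- A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.*, 53:281–301, 1983.
- T. C. Hesterberg. What teachers should know about the bootstrap: Resampling in the undergraduate statistics curriculum. *Amer. Statist.*, 69:371–386, 2015.
- Y. Koike. High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006, 2024.
- Ø. Langsrud. Rotation tests. *Statist. Comput.*, 15:53–60, 2005.
- R. Latała and K. Oleszkiewicz. Gaussian measures of dilatations of convex symmetric sets. *Ann. Probab.*, 27:1922–1938, 1999.
- M. E. Lopes and R. Masini. High-dimensional Gaussian and bootstrap approximation: Near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923, 2026.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
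- M. J. van der Laan and J. Bryan. Gene expression analysis with the parametric bootstrap. *Biostatistics*, 2:445–461, 2001.
- R. Zinovev. Confidence regions for a mean from sign-flipped residuals. arXiv:2611.40514, 2026.
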